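\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\bPhi}{\overline{\Phi}}

\title{The Median Barrier in Offline Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
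Offline optimization aims to return a design better than most of those already logged. We determine how much data this takes in Stochastic Offline Black-Box Optimization (SOBBO), where each design was evaluated once, under an uncontrolled scenario. The objective is convex and Lipschitz, the logged designs are standard Gaussian in dimension $d$, and values are compared up to a polynomially small tolerance. We prove an all-or-nothing transition at $n=\exp(d^{1/3+o(1)})$ samples. Below it, no procedure can guarantee to outrank more than half of the designs, even from noiseless evaluations. The origin does that well without any data. Above it, one procedure competes with the best of $n^{1/2-o(1)}$ designs. The barrier is caused by the uncontrolled scenarios and disappears when there are few of them and no noise. Crossing it is far easier than estimating the gradient, which takes $\exp(\Omega(d))$ samples.
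\end{abstract}

\section{Introduction}

When experiments are expensive, a designer may have to propose a new design from past evaluations alone. This is offline black-box optimization (BBO) \citep{trabucco}. Finding a near-optimal design is out of reach in general, since it takes exponentially many samples even for convex objectives \citep{balkanski}. The practical goal is therefore to do well \textbf{\emph{relative to the logged designs}}.

\textbf{Stochastic Offline BBO.} \citet{dong} introduced SOBBO, in which the outcome also depends on a scenario $X$ that the designer cannot control. The quantity to minimize is
\[
\nu(\theta)=\E_X[g(\theta,X)],
\]
where $g$ is unknown. They propose one gradient estimator for a large-data regime (ETD) and one for a scarce-data regime (DGI). Their benchmark is the \emph{dataset oracle}, the logged design with the smallest value of $\nu$. They point out that this design cannot be read off the data, and they report beating it in experiments. They do not give a sample size at which improvement over the log is guaranteed, or a criterion that separates the two regimes.

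\textbf{Problem Setting.} Let $\gamma$ be the standard Gaussian measure on $\R^d$. The data are $n$ iid copies $(\theta_k,x_k,y_k)$ of $(\theta,X,Y)$. Here $\theta\sim\gamma$ and $X\sim P_X$ are independent, and $Y$ is $g(\theta,X)$ plus independent $N(0,\sigma^2)$ noise. An instance is \emph{admissible} if
\[
g(\cdot,x)\text{ is convex and $1$-Lipschitz for every }x,\qquad \E[g(0,X)^2]\le1,\qquad \sigma\le1 .
\]
A procedure may be randomized and may output any $\widehat\theta\in\R^d$. We score it by the fraction of designs that beat it by more than a tolerance $\eps$:
\[
\rk_\eps(\widehat\theta)=\gamma\{\theta:\nu(\theta)<\nu(\widehat\theta)-\eps\},\qquad
\cR(n,d,\eps)=\inf_{\widehat\theta}\ \sup_{\text{admissible}}\ \E\,\rk_\eps(\widehat\theta).
\]
If the expected rank is $\alpha$, then the best of $m$ fresh designs beats $\widehat\theta$ by more than $\eps$ with probability at most $m\alpha$.

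\textbf{Motivation.} Two reference points frame the problem. The dataset oracle has expected rank at most $1/(n+1)$. The origin has rank at most $1/2$, because by convexity $\{\nu<\nu(0)\}$ is disjoint from its reflection. In both problems from which SOBBO descends, it is easy to do much better than $1/2$. In deterministic offline BBO, one returns the best logged design. In stochastic optimization with known $g$, one runs stochastic gradient descent. We ask \textbf{\emph{when SOBBO data start to beat the origin, and how close they then come to the oracle}}.

\textbf{Contributions.} Our main result locates the boundary between scarce and large data.

\begin{theorem}\label{thm:main}
Fix $\kappa\in(0,1]$ and let $n=\lfloor\exp(d^\kappa)\rfloor$. Let $\eps=\eps_d\le d^{-1/6}$ satisfy $\log(1/\eps)=d^{o(1)}$. Then, as $d\to\infty$,
\begin{align*}
\cR(n,d,\eps)&\to\tfrac12 &&\text{if }\kappa<\tfrac13,\\
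n^{-1-o(1)}\le\cR(n,d,\eps)&\le n^{-1/2+o(1)}&&\text{if }\kappa>\tfrac13 .
\end{align*}
\end{theorem}

The two halves are proved in nonasymptotic form.
\begin{itemize}
\item \textbf{Large-Data Regime.} We introduce \emph{Denoise-Then-Reweight} (DTR). It reaches any fixed rank with $\exp(O(d^{1/3}\log^2(d/\eps)))$ samples, and its rank then falls polynomially in $n$ (Section~\ref{sec:large}). It never estimates the objective or its gradient.
\item \textbf{Scarce-Data Regime.} Getting below rank $1/2$ by any constant takes $\exp(\Omega(\min\{d^{1/3},\eps^{-2}\}))$ samples (Section~\ref{sec:scarce}). This holds for every procedure, including ETD and DGI, even with zero noise and known $P_X$.
\end{itemize}
Section~\ref{sec:compare} shows that the barrier vanishes for noiseless data with few scenarios, and that gradient estimation needs $\exp(\Omega(d))$ samples. All results concern sample complexity. DTR is not computationally efficient.

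Throughout, $c$ and $C$ denote positive constants, absolute unless stated otherwise, and $\bPhi(t)=\P(N(0,1)>t)$.

\section{Related Work}

\textbf{Optimization from Samples.} With adaptive queries, noisy convex optimization has polynomial complexity \citep{agarwal}. The offline lower bound of \citet{balkanski} concerns the global minimum. It does not address rank, since a deterministic objective always allows one to return the best sample. \citet{rosenfeld} compare with the best of a set of test points, in a distribution-free combinatorial model, and show that this is equivalent to learning the function. \citet{qian} give sufficient conditions that require accuracy only along an optimizer's trajectory. \textbf{\emph{We assume no learnability condition, and obtain upper and lower bounds with the same exponent.}} We know of no earlier bounds of this kind for the rank in SOBBO.

\textbf{Convexity in Gaussian Space.} Learning convex sets under $\gamma$ takes between $\exp(\Omega(\sqrt d))$ and $d^{O(\sqrt d)}$ samples \citep{kos}. Hermite regression learns a Lipschitz function to accuracy $\eps$ with $d^{O(\eps^{-2})}$ samples, which is exponential once $\eps\le d^{-1/2}$. Our hard instances use random maxima of linear functions, as in \citet{nazarov} and \citet{kos}. \textbf{\emph{The new element is that one such maximum is shared by all scenarios and is indistinguishable from scenario noise.}}

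\textbf{Denoising and Reweighting.} Selecting a policy by importance weighting is standard \citep{swaminathan}. Our contribution is the family of policies. Its analysis borrows four ideas:
\begin{itemize}
\item the entropy inequality for conditional means of \citet{atalik};
\item spectral comparison through Caffarelli's theorem \citep{milman};
\item the iterated Poincar\'e inequality for mean-zero polynomials \citep[cf.][]{liliu};
\item a boosting-style descent \citep[cf.][]{ttv}.
\end{itemize}
Low-degree approximation of smoothed scores was used for Gaussian mixtures by \citet{gatmiry}.

\section{Large-Data Regime: Denoise-Then-Reweight (DTR)}\label{sec:large}

If a distribution $Q$ has bounded density with respect to $\gamma$, we can estimate $\E_Q\nu$ by reweighting the data. By Jensen's inequality, the mean of $Q$ has value at most $\E_Q\nu$. It therefore suffices to list in advance a family of such distributions with the following property: \textbf{\emph{every convex set of measure $\alpha$ nearly contains one of them}}. The sample size is then governed by the density bound and the logarithm of the length of the list.

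\textbf{Method.} We use the output laws of denoisers. Let $d\ge3$, $\delta\in(0,1/2]$ and $\rho=\sqrt{1-\delta}$. Let $\cK$ be the family of compact convex sets with nonempty interior in the ball of radius $4\sqrt d$ about the origin. For $K\in\cK$, draw $U\sim\gamma(\cdot\mid K)$ and an independent $\Xi\sim\gamma$, and set
\[
Z=\rho U+\sqrt\delta\,\Xi,\qquad F_K(z)=\E[U\mid Z=z].
\]
Write $\mu_K$ for the law of $Z$ and $q_K$ for the law of $F_K(Z)$. Convexity gives $F_K(z)\in K$ for every $z$. Thus $q_K$ lies \emph{exactly} inside $K$, although it depends only on the smoothed measure $\mu_K$. Two lemmas quantify the effect of $\delta$. The first says that $q_K$ is close to $\gamma$ when $\delta$ is small.

\begin{lemma}\label{lem:kl}
If $K\in\cK$ and $\log(1/\gamma(K))\le D\le2d$, then $\KL(q_K\|\gamma)\le2(\sqrt D+\delta\sqrt d)^2$.
\end{lemma}

The second says that there are few essentially different denoisers when $\delta$ is large.

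\begin{lemma}\label{lem:net}
For every $\cK'\subset\cK$ and $\zeta\in(0,1/2]$ there is a finite $\cN\subset\cK'$ with
\[
\log|\cN|\le\exp\big(C\delta^{-1}\log^3(d/(\delta\zeta))\big)
\]
such that every $K\in\cK'$ has some $K'\in\cN$ with $\E_{\mu_{K'}}|F_K-F_{K'}|\le\zeta$.
\end{lemma}

Up to logarithms, the two costs in $\log n$ are $\delta^2d$ and $1/\delta$. They balance at $\delta\approx d^{-1/3}$.

\textbf{Training.} Given a target rank $\alpha$ and tolerance $\eps$, put
\begin{equation}\label{eq:params}
L=\log\frac d\eps,\qquad \delta=\frac{L}{2d^{1/3}},\qquad D=\log\frac2\alpha,\qquad H=2(\sqrt D+\delta\sqrt d)^2+2 .
\end{equation}
Take $\cN$ from Lemma~\ref{lem:net} with $\cK'=\{K\in\cK:\gamma(K)\ge\alpha/2\}$ and $\zeta=\eps/(2H)$. For $K\in\cN$, let $Q_K$ be $q_K$ conditioned on $\{dq_K/d\gamma<e^H\}$. None of these objects depends on the data. Estimate each $\E_{Q_K}\nu$ by the median of means of the numbers $\frac{dQ_K}{d\gamma}(\theta_k)\,y_k$, at confidence level $1-\alpha/|\cN|$.

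\textbf{Inference.} Select the $K\in\cN$ with the smallest estimate and return the mean of $Q_K$.

\textbf{Theoretical Guarantee.}

\begin{theorem}\label{thm:upper}
Let $d\ge3$, $\eps\in(0,1]$, $\log(d/\eps)\le d^{1/3}$ and $\alpha\in[e^{-d},1/2]$. If
\[
\sqrt{\log n}\ \ge\ \sqrt{2\log(1/\alpha)}+Cd^{1/6}\log(d/\eps),
\]
then on every admissible instance DTR has $\rk_\eps(\widehat\theta)\le\alpha$ with probability at least $1-\alpha$. In particular, $\cR(n,d,\eps)\le2\alpha$.
\end{theorem}

The two lemmas and the theorem are proved in Appendices~\ref{app:kl}--\ref{app:upper}. DTR does not look at the scenarios $x_k$. It uses only that $\nu$ is convex and Lipschitz and that $Y$ has a bounded conditional second moment on the ball.

\section{Scarce-Data Regime: The Median Barrier}\label{sec:scarce}

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $c=c(\eta)>0$ with the following property. Suppose that
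\[
1\le n\le c\,\min\big\{\exp(cd^{1/3}),\ \exp(c/\eps^2),\ \sqrt S\big\}.
\]
Then every procedure has $\E\,\rk_\eps(\widehat\theta)\ge\frac12-\eta$ on some admissible instance in which $\sigma=0$ and $X$ is uniform on a known set of at most $S$ scenarios.
\end{theorem}

A procedure can add noise to its own data, so the bound also holds for every $\sigma\in(0,1]$. The proof is in Appendix~\ref{app:lower}. We describe the idea here.

Write $\theta=(u,w)$ with $u\in\R$. The objective is a sum of two penalties. One increases with $u$ and the other decreases with $u$, and each is triggered on a small fraction of evaluations.
\begin{itemize}
\item[(I)] \textbf{\emph{A design penalty}} is triggered by a maximum of about $e^{b^2/2}$ random linear functions of $w$, where $b$ is a large parameter. It is the same in all scenarios, and most designs never pay it.
\item[(II)] \textbf{\emph{A scenario penalty}} is triggered by a variable with the same law that is drawn afresh for each scenario. Every design pays it in expectation.
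\end{itemize}
The ranking of most designs is decided by the scenario penalty. With fewer than $e^{b^2/10}$ samples, the data cannot tell which penalty is which, so the better sign of $u$ is hidden.

There is one way out. Shrinking $w$ lowers both penalties on the observed designs. We can cut off this gain only below the observed range of $|w|$, which has relative width of order $b/\sqrt d$. The remaining gain, on the natural scale of the penalties, is of order $b^3/\sqrt d$. It is negligible when $b^2\ll d^{1/3}$.

\section{Comparisons}\label{sec:compare}

Three further results place the threshold in context. They are proved in Appendix~\ref{app:compare}.

\textbf{Few Scenarios.} The condition on $S$ in Theorem~\ref{thm:lower} is needed, up to polynomial factors. With few scenarios, one can fit a convex envelope to each scenario and minimize their sum. The analysis follows the scenario approach to convex programs \citep[cf.][]{calafiore}.

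\begin{proposition}\label{prop:few}
There is a procedure such that, on every admissible instance with $\sigma=0$ and $X$ uniform on at most $S$ scenarios, $\E\,\rk_0(\widehat\theta)\le CS^2d\,(\log n)/n$ for all $n\ge2$.
\end{proposition}

\textbf{Gradient Estimation.} \citet{dong} measure a gradient estimator by its mean error over random designs. On admissible instances this error stays constant long after DTR has succeeded.

\begin{proposition}\label{prop:grad}
If $1\le n\le ce^{cd}$, then every estimator $\widehat{\nabla\nu}$ satisfies $\E\int|\widehat{\nabla\nu}-\nabla\nu|\,d\gamma\ge1/4$ on some admissible instance with one scenario and $\sigma=0$.
\end{proposition}

\textbf{The Dataset Oracle.} No procedure improves on the oracle's rank by a power of $n$ in the worst case.

\begin{proposition}\label{prop:oracle}
As $n\to\infty$, $\cR(n,d,\eps)\ge n^{-1-o(1)}$ uniformly in $d\ge1$ and $\eps\le1$.
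\end{proposition}

\section{Conclusion}

For convex objectives and Gaussian logs, the scarce-data and large-data regimes of SOBBO are separated at $n=\exp(d^{1/3+o(1)})$. Below this size the data cannot improve on the median guarantee. Above it they give a polynomially small rank, well before gradients can be estimated. We have not determined the exact exponent of the rank above the threshold, which lies between $1/2$ and $1$, or the logarithmic factors in the threshold. Efficient algorithms and non-Gaussian logs also remain open.

\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Proofs of Theoretical Results}

\subsection{Preliminaries}

We use the following published facts.
\begin{itemize}
\item[(F1)] Let $\mu$ have density proportional to $e^{-|z|^2/(2a)-W(z)}$, with $W:\R^d\to\R\cup\{+\infty\}$ convex. Then $\Var_\mu\phi\le a\,\E_\mu|\nabla\phi|^2$. If $a=1$ and $W$ is smooth, then also $\KL(\mu'\|\mu)\le\frac12\E_{\mu'}|\nabla\log\frac{d\mu'}{d\mu}|^2$. These are the Poincar\'e and log-Sobolev inequalities \citep{bgl}.
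\item[(F2)] If $a=1$ and $W$ is smooth, then $\mu$ is the image of $\gamma$ under a $1$-Lipschitz map \citep{caffarelli}.
\item[(F3)] For a standard Gaussian vector $\Xi$ in $\R^p$ and $t\ge0$, we have $\P(|\Xi|\ge\sqrt p+t)\le e^{-t^2/2}$ and $\P(|\Xi|\le\sqrt p-2t)\le e^{-t^2}$ \citep{blm}.
\item[(F4)] Let $\beta\le1/2$. Given $n\ge C\log(1/\beta)$ iid samples of variance $v$, the median of means has error at most $C\sqrt{v\log(1/\beta)/n}$ with probability at least $1-\beta$ \citep{lugosi}.
\end{itemize}

Fix $K\in\cK$. The law of $U$ given $Z=z$ is $N(\rho z,\delta I)$ conditioned on $K$. Put $J_K(z)=\Cov(U\mid Z=z)/\delta$. By (F1), $0\prec J_K\preceq I$. We have $d\mu_K/d\gamma=e^{-V_K}$, where $e^{-V_K(z)}=\P(\rho z+\sqrt\delta\,\Xi\in K)/\gamma(K)$. Differentiating under the integral gives
\begin{equation}\label{eq:tweedie}
\nabla V_K(z)=\frac\rho\delta\big(\rho z-F_K(z)\big),\qquad \nabla F_K=\rho J_K,\qquad \nabla^2V_K=\frac{\rho^2}{\delta}(I-J_K).
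\end{equation}
So $V_K$ is smooth and convex, and $F_K$ is a diffeomorphism onto its image.

\subsection{Proof of Lemma~\ref{lem:kl}}\label{app:kl}

We may take $D=\log(1/\gamma(K))$, which equals the relative entropy of the law of $U$ with respect to $\gamma$. Let $\h$ denote differential entropy and let $\h_0=\h(\Xi)$. For a random vector $A$,
\begin{equation}\label{eq:klh}
\KL(\operatorname{law}(A)\|\gamma)=\h_0+\tfrac12(\E|A|^2-d)-\h(A).
\end{equation}
Put $m=\E|U|^2-d$, $D'=\KL(\mu_K\|\gamma)\ge0$, $J=J_K(Z)$ and $\Lambda=\E\log\det J$. Since $\E|Z|^2-d=\rho^2m$, equation \eqref{eq:klh} gives
\[
\h(U)=\h_0+m/2-D,\qquad \h(Z)=\h_0+\rho^2m/2-D' .
\]
The next step is that of \citet{atalik}. Gaussians maximize entropy at fixed covariance, so
\[
\h(U)-\h(Z)+\tfrac d2\log(2\pi e\delta)=\h(U\mid Z)\le\tfrac d2\log(2\pi e\delta)+\tfrac12\Lambda .
\]
Therefore $\Lambda\ge\delta m-2D+2D'$.

By \eqref{eq:tweedie} and a change of variables, $\h(F_K(Z))=\h(Z)+d\log\rho+\Lambda$. Also $\E|F_K(Z)|^2-d=m-\delta\,\E\tr J$. Use \eqref{eq:klh}, then $\tr J\ge d+\log\det J$ and $-\log\rho-\delta/2\le\delta^2/2$, and then the bound on $\Lambda$:
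\begin{align*}
\KL(q_K\|\gamma)&=D'+\frac{\delta m}2-\frac\delta2\,\E\tr J-d\log\rho-\Lambda\\
&\le D'+\frac{\delta m}2-\Big(1+\frac\delta2\Big)\Lambda+\frac{\delta^2d}2\\
&\le(2+\delta)D-\frac{\delta(1+\delta)}2\,m+\frac{\delta^2d}2 .
\end{align*}
Maximum entropy also gives $D\ge\frac d2\big(\frac md-\log(1+\frac md)\big)$. The right side is at least $m^2/(4d)$ when $m\le0$, so $-m\le2\sqrt{dD}$. Finally $\delta D\le\delta\sqrt{2dD}$, because $D\le 2d$. Hence
\[
\KL(q_K\|\gamma)\le2D+3\delta\sqrt{dD}+\delta^2d/2\le2(\sqrt D+\delta\sqrt d)^2.\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:net}}

We first build a net under a fixed reference measure. Tensors carry the Euclidean (Hilbert--Schmidt) norm.

\begin{lemma}\label{lem:fixed}
Let $\mu\propto e^{-W}\gamma$ with $W$ smooth and convex, and let $\beta\in(0,1/2]$. Then $\{F_K:K\in\cK\}$ contains a $\beta$-net for $L^2(\mu)$ whose log-cardinality is at most $\exp(C\delta^{-1}\log^3(d/\beta))$.
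\end{lemma}

\begin{proof}
\emph{Derivative bounds.} Fix $K$ and $z$, and write $\E_z$ for expectation given $Z=z$. Let $A_j(u)$ be the tensor of $j$-th derivatives in $t$, at $t=0$, of $e^{\langle t,u\rangle}/\E_ze^{\langle t,U\rangle}$. Then $A_0=1$, and $\E_zA_j(U)=0$ for $j\ge1$. For a symmetric $j$-tensor $B$, the Leibniz rule gives
\[
\partial_{u_l}\langle B,A_j\rangle=j\,\langle B(e_l,\cdot),A_{j-1}\rangle .
\]
Applying (F1) with $a=\delta$ a total of $j$ times yields $\E_z\langle B,A_j(U)\rangle^2\le\delta^j(j!)^2|B|^2$.

We have $F_K(z+z')=\E_z[Ue^{\langle t,U\rangle}]/\E_ze^{\langle t,U\rangle}$ with $t=\rho z'/\delta$. So the $l$-th coordinate of $F_K$ has $j$-th derivative $(\rho/\delta)^j\Cov_z(U_l,A_j(U))$. Since $\Var_zU_l\le\delta\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:deriv}
|\nabla^jF_K(z)|\le\sqrt d\;j!\,\delta^{-j/2}\le\sqrt d\,(j^2/\delta)^{j/2}\qquad(j\ge1).
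\end{equation}
Put $p=\lceil\log_2(4\sqrt d/\beta)\rceil$ and $k=\lceil4p^2/\delta\rceil$. Then $k^{-j/2}|\nabla^jF_K|\le2^{-j}\sqrt d$ for $1\le j\le p$.

\emph{Compression.} Let $T$ be the map from (F2). For a smooth Lipschitz function $\phi$, let $\Pi\phi$ list the Hermite coefficients of $\phi\circ T$ of degree less than $k$. There are at most $(d+1)^k$ of them. With norms in $L^2(\mu)$, the Hermite expansion of $\phi\circ T$ and the bound $|\nabla(\phi\circ T)|\le|\nabla\phi|\circ T$ give
\[
|\Pi\phi|^2\le\|\phi\|^2\le|\Pi\phi|^2+k^{-1}\|\nabla\phi\|^2 .
\]
Apply this entrywise to $F_K-F_{K'}$ and to its derivatives of order less than $p$. With $a_K=(k^{-j/2}\,\Pi\nabla^jF_K)_{0\le j<p}$, we get
\[
\|F_K-F_{K'}\|^2\le|a_K-a_{K'}|^2+k^{-p}\|\nabla^p(F_K-F_{K'})\|^2\le|a_K-a_{K'}|^2+\beta^2/4 .
\]
The vectors $a_K$ lie in a ball of radius $5\sqrt d$, in dimension at most $p\,d^p(d+1)^k$. A maximal $\beta/2$-separated subset of them gives the net. Its log-cardinality is at most $p\,d^p(d+1)^k\log(1+20\sqrt d/\beta)$.
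\end{proof}

Lemma~\ref{lem:net} needs a reference measure close to the unknown $\mu_K$. We reach one by a descent in which every step is chosen from a net of the kind just built.

\emph{Setup.} Let $\mathcal W$ be the convex hull of $\{V_K:K\in\cK\}$, and put $G=8\sqrt d/\delta$. By \eqref{eq:tweedie}, every $W\in\mathcal W$ satisfies $0\preceq\nabla^2W\preceq(\delta^{-1}-1)I$. The difference of any two members of $\mathcal W$ is $G$-Lipschitz. Write $\mu_W\propto e^{-W}\gamma$, and let a subscript $W$ refer to this measure. Set
\[
\eta=\frac{\zeta^2}{4G^4},\qquad t_0=\frac{\eta^2}{2G^3}.
\]
For each $W\in\mathcal W$, fix once and for all an $\eta\delta$-net in $L^2(\mu_W)$ from Lemma~\ref{lem:fixed}. Let $M$ be the common bound on the sizes of these nets. Fix also a starting point $W_0\in\mathcal W$.

\emph{Descent.} Let $K\in\cK'$ and $V=V_K$. Start at $W=W_0$, and stop as soon as $\sd_W(V-W)\le2\eta$. Otherwise choose a member $F_{\widehat K}$ of the net for $W$ within $\eta\delta$ of $F_K$. By \eqref{eq:tweedie} and the Poincar\'e inequality, $\sd_W(V-V_{\widehat K})\le\eta$. Put $\chi=V_{\widehat K}-W$, and replace $W$ by $W+t_0\chi\in\mathcal W$.

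To measure progress, let $W_t=W+t\chi$ and $f(t)=\KL(\mu_{W_t}\|\mu_K)$ for $t\in[0,1]$. Let a bar denote centering under $\mu_{W_t}$. Differentiation gives
\[
f'(t)=-\Cov_{W_t}(\chi,V-W_t),\qquad f''(t)=\Var_{W_t}\chi+\Cov_{W_t}(\bar\chi^2,V-W_t).
\]
By the Poincar\'e inequality, $\chi$ and $V-W_t$ have variance at most $G^2$, and $\bar\chi^2$ has variance at most $4G^4$. So $f''\le3G^3$. With $s=\sd_W(V-W)>2\eta$, we have $f'(0)\le-s^2+\eta s\le-2\eta^2$. Hence
\[
f(t_0)\le f(0)-2\eta^2t_0+\tfrac32G^3t_0^2\le f(0)-\frac{\eta^4}{2G^3}.
\]
The log-Sobolev inequality gives $\KL(\mu_{W_0}\|\mu_K)\le G^2/2$. The descent therefore stops within $G^5/\eta^4$ steps.

The terminal $W$ is determined by the sequence of chosen net members. As $K$ ranges over $\cK'$, at most $(M+1)^{G^5/\eta^4}$ terminal potentials arise. For each, choose one $K'\in\cK'$ whose descent ends there. These sets form $\cN$. Since $G$ and $1/\eta$ are polynomial in $d/(\delta\zeta)$, the size of $\cN$ is as claimed.

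\emph{Accuracy.} Let the descent for $K$ end at $W$. Put $\psi=V_K-W$ and $\mathcal L\psi=\Delta\psi-\langle z+\nabla W,\nabla\psi\rangle$. We have $|\Delta\psi|\le d/\delta$. Integration by parts gives $\E_W|z+\nabla W|^2=\E_W\tr(I+\nabla^2W)\le d/\delta$. So $\|\mathcal L\psi\|_{L^2(\mu_W)}\le d/\delta+G\sqrt{d/\delta}\le G^2$. Integrating by parts again,
\[
\E_W|\nabla\psi|^2=-\Cov_W(\psi,\mathcal L\psi)\le2\eta G^2 .
\]
The same bound holds for the representative $K'$ of $W$. Since $\delta/\rho\le1$, equation \eqref{eq:tweedie} gives $\E_W|F_K-F_{K'}|\le2G\sqrt{2\eta}$. By the log-Sobolev and Pinsker inequalities, $\mu_W$ and $\mu_{K'}$ are within $G\sqrt\eta$ in total variation. Finally $|F_K-F_{K'}|\le G$ everywhere, so
\[
\E_{\mu_{K'}}|F_K-F_{K'}|\le3G\sqrt\eta+G^2\sqrt\eta\le2G^2\sqrt\eta=\zeta.\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The parameters in \eqref{eq:params} satisfy $L\ge1$, $\delta\le1/2$, $D\le2d$ and $H\le9d$. Hence $\log(d/(\delta\zeta))\le CL$, and Lemma~\ref{lem:net} gives
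\[
\log|\cN|\le\exp(Cd^{1/3}L^2).
\]

\emph{Density bound.} Let $K\in\cN$ and $\ell=\log(dq_K/d\gamma)$. The negative part of $\ell$ has $q_K$-mean at most $1/e$. By Lemma~\ref{lem:kl}, its positive part therefore has mean at most $H-1$. Markov's inequality gives $q_K(\ell<H)\ge1/H$. Thus
\begin{equation}\label{eq:Q}
Q_K\le Hq_K,\qquad dQ_K/d\gamma\le He^H .
\end{equation}

\emph{Estimation.} The measure $Q_K$ is supported in the ball of radius $4\sqrt d$, where $\E[Y^2\mid\theta]\le(1+4\sqrt d)^2+1\le26d$. So $\frac{dQ_K}{d\gamma}(\theta)\,Y$ has mean $\E_{Q_K}\nu$ and second moment at most $26dHe^H$. By (F4) and a union bound, with probability at least $1-\alpha$ all estimates are accurate to $\eps/4$, provided that
\[
n\ge CdHe^H\eps^{-2}\log(|\cN|/\alpha).
\]
The logarithm of the right side is at most $H+Cd^{1/3}L^2$. Since $\delta\sqrt d=d^{1/6}L/2$, the hypothesis on $n$ implies this condition. On that event, Jensen's inequality gives
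\begin{equation}\label{eq:sel}
\nu(\widehat\theta)\le\min_{K'\in\cN}\E_{Q_{K'}}\nu+\eps/2 .
\end{equation}

\emph{Rank.} Suppose that \eqref{eq:sel} holds and $\rk_\eps(\widehat\theta)>\alpha$. Then $\gamma\{\nu\le\tau\}\ge\alpha$ for some $\tau<\nu(\widehat\theta)-\eps$. Let $K=\{\nu\le\tau\}\cap\{|\theta|\le4\sqrt d\}$. By (F3), $\gamma(K)\ge\alpha-e^{-9d/2}\ge\alpha/2$, so $K\in\cK'$. Take $K'\in\cN$ from Lemma~\ref{lem:net}. Since $F_K$ takes values in $K$, equation \eqref{eq:Q} gives
\[
\E_{Q_{K'}}\operatorname{dist}(\cdot,K)\le H\,\E_{\mu_{K'}}|F_{K'}-F_K|\le\eps/2 .
\]
As $\nu$ is $1$-Lipschitz, $\E_{Q_{K'}}\nu\le\tau+\eps/2$. Then \eqref{eq:sel} gives $\nu(\widehat\theta)\le\tau+\eps$, a contradiction. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to prove the bound $\frac12-4\eta$ for $\eta\in(0,1/10)$.

\emph{Parameters.} Fix $A\ge1$ with $\bPhi(A)\le\eta$, and define $\lambda>0$ by $2\lambda=1-\exp(-\eta e^{-2(A+1)})$. Let $p=d-1$ and $b^2=c_1\min\{d^{1/3},\eps^{-2}\}$. The hypothesis forces $d\ge2$ when $c$ is small. Choose $c_1=c_1(\eta)$ so small that
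\begin{equation}\label{eq:b}
8b^3\le\eta\sqrt p,\qquad \eps\le\frac{\eta\lambda}{4b}.
\end{equation}
For $c\le c_1/10$, the hypothesis gives $1\le n\le ce^{b^2/10}$. Below, $o(1)$ refers to $c\to0$ with $\eta$ and $c_1$ fixed. In this limit $b\to\infty$. Replace $S$ by the integer part of $\min\{S,e^{b^2}\}$. Then $S\to\infty$ and $n^2/S=o(1)$. Put
\[
b_\pm=b\pm\frac{A+1}b,\qquad r_\pm=1\pm\frac{2b}{\sqrt p},\qquad N=\Big\lfloor\frac{\eta}{\bPhi(b_-)}\Big\rfloor .
\]
Then $|r_\pm-1|\le\eta/(4b^2)$, and $e^{0.4b^2}\le N\le e^{0.6b^2}$ for large $b$.

\emph{Random instances.} Draw the following independently:
\begin{itemize}
\item a uniform sign $s\in\{\pm1\}$;
\item vectors $v_1,\dots,v_N\sim N(0,I_p/p)$;
\item numbers $M_1,\dots,M_S$, each distributed as the maximum of $N$ independent standard normals.
\end{itemize}
Let $X$ be uniform on $\{1,\dots,S\}$ and let $\sigma=0$. For $\theta=(u,w)\in\R\times\R^p$, put $\xi(w)=\max_j\langle v_j,w\rangle$ and $r(w)=|w|/\sqrt p$. Define
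\[
g(\theta,x)=\frac14\Big(\xi(w)-b+\frac{su}b\Big)_++\frac14\Big(M_x\max\{r(w),r_-\}-b-\frac{su}b\Big)_+ .
\]
For each fixed $w$, the variable $\xi(w)$ has the same law as $r(w)M_1$.

Let $\mathcal E$ be the event on which all of the following hold:
\begin{itemize}
\item[(a)] $|v_j|\le2$ for all $j$, and $0\le M_x\le2b$ for all $x$;
\item[(b)] $\frac1S\sum_x(M_x-b)_+^2\le1$;
\item[(c)] $M_x>b_+$ for at least $\lambda S$ scenarios.
\end{itemize}
Condition (a) fails with probability at most $Ne^{-p/2}+S2^{-N}+SNe^{-2b^2}=o(1)$. Condition (b) fails with probability $o(1)$ by Markov's inequality, since $\E(M_x-b)_+^2\le2N\bPhi(b)/b^2\le2/b^2$. For (c), note that $\bPhi(b_+)/\bPhi(b_-)\to e^{-2(A+1)}$. Thus $\P(M_x>b_+)\to2\lambda$, and Chebyshev's inequality applies. So $\P(\mathcal E)=1-o(1)$.

On $\mathcal E$, each $g(\cdot,x)$ is convex with Lipschitz constant at most $\frac14(2+2/b+2b/\sqrt p)\le1$. By (b), $\E g(0,X)^2\le1$. The instance is therefore admissible.

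\emph{The data do not reveal $s$.} Write the logged designs as $(u_i,w_i)$. By (F3) and a union bound, with probability $1-o(1)$ the scenarios $x_i$ are distinct and, for all $i\ne i'$,
\[
|u_i|\le2b,\qquad r_-\le r(w_i)\le r_+,\qquad |w_i+w_{i'}|^2\le2p\,r_+^2 .
\]
Condition on such designs and scenarios. Then $y_i$ depends on $\xi(w_i)$ only through $\max\{\xi(w_i),b-2\}$.

Let $P$ be the law of the vector $(\max\{\langle v_1,w_i\rangle,b-2\})_{i\le n}$, and let $P'$ be the product of its marginals. Call a coordinate \emph{active} if it exceeds $b-2$. Under both laws, two given coordinates are both active with probability at most
\[
\exp\big(-(b-2)^2/r_+^2\big)\le\beta:=e^{-0.9b^2}.
\]
Under $P$, this follows from the Gaussian tail of $\langle v_1,w_i+w_{i'}\rangle$. Under $P'$, it follows from independence.

Restrict $P$ or $P'$ to the event that only coordinate $i$ is active. The result is the active part of the common $i$-th marginal, minus a measure of mass at most $n\beta$. The event that at least two coordinates are active has mass at most $n^2\beta/2$ under each law. What remains is a single atom. Hence $P$ and $P'$ are within $3n^2\beta$ in total variation.

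The vectors $v_j$ are iid. We may therefore replace the law $P$ by $P'$ for all $N$ of them, at a total cost of $3Nn^2\beta=o(1)$. After this replacement,
\[
4y_i=\Big(r(w_i)M_i'-b+\frac{su_i}b\Big)_++\Big(r(w_i)M_{x_i}-b-\frac{su_i}b\Big)_+,
\]
where all the $M_i'$ and $M_{x_i}$ are iid. Swapping these two families shows that this law does not depend on $s$. So the laws of the data given $s=1$ and given $s=-1$ are within $o(1)$ in total variation.

\emph{The rank depends on $s$.} Work on $\mathcal E$ with $s=1$, and put
\[
\phi(u)=\frac1{4S}\sum_x\Big(M_xr_--b-\frac ub\Big)_+ .
\]
Then $\nu(u,w)\ge\phi(u)$ for all $(u,w)$. The function $\phi$ is nonincreasing. By (c) and $b_+r_-\ge b+A/b$, its slope is at most $-\lambda/(4b)$ on $(-\infty,A]$.

Call $w$ \emph{regular} if $r(w)\le r_+$ and $\xi(w)\le b-A/b$. If $w$ is regular and $u\le A$, the first term of $g$ vanishes. Moreover $M_x(r_+-r_-)\le8b^2/\sqrt p\le\eta/b$, so $\nu(u,w)\le\phi(u-\eta)$.

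Let $\widehat\theta=(\widehat u,\widehat w)$ be any output. If $w$ is regular and $\widehat u+2\eta<u\le A$, then by \eqref{eq:b},
\[
\nu(\widehat\theta)-\nu(u,w)\ge\phi(\widehat u)-\phi(u-\eta)>\frac{\eta\lambda}{4b}\ge\eps .
\]
Let $\omega$ be the Gaussian measure of the set of irregular $w$. The normal density is below $1/2$, and $\bPhi(A)\le\eta$. Together with the symmetric argument for $s=-1$, this shows that on $\mathcal E$,
\[
\rk_\eps(\widehat\theta)\ge\bPhi(s\widehat u)-2\eta-\omega .
\]
Since $(b-A/b)/r_+\ge b_-$, we have $\E\,\omega\le e^{-b^2}+N\bPhi(b_-)\le\eta+o(1)$. Since $\bPhi(u)+\bPhi(-u)=1$ and the two laws of the data are within $o(1)$, we have $\E\,\bPhi(s\widehat u)=\frac12+o(1)$. Therefore
\[
\E\big[\mathbf 1_{\mathcal E}\,\rk_\eps(\widehat\theta)\big]\ge\tfrac12-3\eta-o(1).
\]
For small enough $c$, some instance in $\mathcal E$ has expected rank at least $\frac12-4\eta$. \hfill$\square$

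\subsection{Proofs for Section~\ref{sec:compare}}\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
For each scenario $x$ that occurs in the data, define
\[
\overline g_x(\theta)=\min_{\pi}\Big\{\sum_k\pi_ky_k+\Big|\theta-\sum_k\pi_k\theta_k\Big|\Big\},
\]
where $\pi$ ranges over probability vectors on $\{k:x_k=x\}$. This function is convex and coercive. It dominates $g(\cdot,x)$, and $\overline g_x(\theta_k)\le y_k$ when $x_k=x$. Let $\widehat\theta$ minimize $\sum_x\overline g_x$.

By a Chernoff bound, every scenario occurs at least $n/(2S)$ times, except with probability $Se^{-n/(8S)}\le8S^2/n$. Assume that this is so. By optimality, there are subgradients $a_x\in\partial\overline g_x(\widehat\theta)$ with $\sum_xa_x=0$. The affine functions $\ell_x(\theta)=\overline g_x(\widehat\theta)+\langle a_x,\theta-\widehat\theta\rangle$ have a constant average, which is at least $\nu(\widehat\theta)$. Thus $\nu(\theta)<\nu(\widehat\theta)$ implies that $\ell_x(\theta)>g(\theta,x)$ for some $x$.

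The set $\{\ell_x>g(\cdot,x)\}$ contains no design logged under $x$. The sets $\{\ell>g(\cdot,x)\}$ with $\ell$ affine form a class of VC dimension at most $d+1$ \citep{wenocur}. For such a class, the largest measure of a member that avoids $m$ iid points has expectation at most $Cd\log(m+1)/m$ \citep{blumer}. Apply this conditionally on the scenarios, and sum over $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
A volume argument gives a set $\mathcal V$ of $e^{\Omega(d)}$ unit vectors with pairwise distances at least $1$. By Sudakov's minoration \citep{blm}, $\E\max_{v\in\mathcal V}\langle v,\theta\rangle\ge c_0\sqrt d$ for an absolute $c_0>0$. By Gaussian concentration, each fixed $v$ attains this maximum with probability at most $2e^{-c_0^2d/8}$.

Let $\mathcal V'$ be a uniformly random subset of $\mathcal V$. Put $\nu(\theta)=\max_{v\in\mathcal V'}\langle v,\theta\rangle$, with $\nu=0$ if $\mathcal V'$ is empty. For each logged $\theta_k$, reveal whether $v\in\mathcal V'$ in decreasing order of $\langle v,\theta_k\rangle$, stopping at the first member. This determines the data and reveals at most $2n$ vectors in expectation. The unrevealed memberships remain independent fair bits.

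For a fresh $\theta$, the maximizer $v$ over $\mathcal V$ is unrevealed with probability at least $1-4ne^{-c_0^2d/8}\ge1/2$. In that case $\nabla\nu(\theta)=v$ with conditional probability $1/2$, and otherwise $|\nabla\nu(\theta)-v|\ge1$. Every estimate then has conditional mean error at least $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $u$ be the first coordinate of $\theta$, and let $\bPhi(a)=1/(2n)$. Consider the noiseless deterministic objectives $\nu_0=-u$ and $\nu_1=|u-a|-a$. They produce the same data when all $u_k\le a$, which has probability at least $1/2$. If $\widehat u\le a+2$, the rank under $\nu_0$ is at least $\bPhi(a+3)$. If $\widehat u>a+2$, the rank under $\nu_1$ is at least $\P(|u-a|<1)\ge\bPhi(a+3)$. So $\cR(n,d,\eps)\ge\bPhi(a+3)/4=n^{-1-o(1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\kappa<1/3$. Since $\eps^{-2}\ge d^{1/3}$, Theorem~\ref{thm:lower} applies for every $\eta>0$ and all large $d$, with $S$ large enough. The origin gives the matching bound $\cR\le1/2$.

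Let $\kappa>1/3$. Then $d^{1/6}\log(d/\eps)=o(\sqrt{\log n})$. Theorem~\ref{thm:upper} therefore applies with $\alpha=n^{-1/2+o(1)}$, which is at least $e^{-d}$ for large $d$. The lower bound is Proposition~\ref{prop:oracle}. \hfill$\square$

\end{document}
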